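\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Dyson Brownian motion under a fractal moving boundary:\\ transitions of every order between $5/2$ and $3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability $S$ that $N$ Dyson Brownian motions of index $\beta\ge1$, started at the origin, stay below a moving boundary. For $\beta=2$ and the boundary $W\sqrt t$, Gauti\'e, Le Doussal, Majumdar and Schehr found a transition of order $5/2$ when the boundary enters the spectrum. We determine $-\ln S$ up to constant factors, uniformly in large $N$, for every boundary that acts on a bounded set of logarithmic times and lies there at a bounded relative depth below the spectral edge. No regularity is needed. It follows that, on a bounded window, the order of the large $N$ transition is at least $5/2$ and at most $3$. Every value in between occurs: a square-root boundary acting on a set of times of box dimension $d$ gives the order $3-d/2$. For $\beta=2$ and a square-root boundary acting at geometrically spaced times, we compute the survival exponent exactly in the critical regime. Its crossover from the power $3$ to the power $5/2$ is the lower tail rate function of the Kardar--Parisi--Zhang equation.
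\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The survival probability of a diffusing particle below a moving boundary is rarely known in closed form. For one Brownian motion, exact results for the square-root boundary \cite{Breiman} are complemented by integral tests, which give the order of magnitude for whole classes of boundaries \cite{Uchiyama} (see \cite{BMS} for a review). Much less is known for many interacting particles. Consider the Dyson Brownian motion (DBM) \cite{Dyson} with index $\beta\ge1$,
\be\label{dbm}
dx_i=\frac\beta2\sum_{j\ne i}\frac{dt}{x_i-x_j}+dB_i\;,\qquad x_i(0)=0\;,\qquad x_1\le\dots\le x_N\;.
\ee
For large $N$ its upper edge is at $\sqrt{2\beta Nt}$. We describe a boundary by the non-empty set $E$ of logarithmic times at which it acts, and by its relative depth $\delta:E\to\mathbb R$ below the edge. The survival probability is
\be\label{defS}
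S={\rm Pr}\Big[x_N(t)\le \big(1-\delta(\ln t)\big)\sqrt{2\beta Nt}\ \ \text{whenever }\ln t\in E\Big]\;.
\ee
As the boundary is lowered through the edge, a transition takes place at large $N$. Three cases are well understood.

\noindent(i) Single time: if $E$ is one point and $\delta=1-y$, then $-\ln S\simeq\frac\beta3N^2(1-y)^3$ as $N\to\infty$ and then $y\uparrow1$ \cite{DM}. This third order transition is shared by many Coulomb gases pushed by a wall \cite{MS}. Bounds of this order at finite $N$ were proved by Ledoux and Rider \cite{LR}.

\noindent(ii) Fixed wall: non-intersecting Brownian bridges or excursions below a fixed wall can be reduced to matrix models, and the transition is again of third order \cite{SMCF,NR}.

\noindent(iii) Square-root boundary: for $\beta=2$ and the boundary $W\sqrt t$, Gauti\'e, Le Doussal, Majumdar and Schehr \cite{GLMS} showed that the survival probability up to time $t$ decays as $t^{-\beta_c}$. They computed $\beta_c$ for large $N$ at fixed $y=W/\sqrt{4N}$, and found
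\be\label{glms}
\beta_c\simeq\frac{8\sqrt2}{15\pi}\,N^2(1-y)^{5/2}\;,\qquad y\uparrow1\;.
\ee

Several related results are available. For $\beta=2$ and a regular boundary, $S$ is a Fredholm determinant \cite{BCR}. Persistence exponents have been studied for the Airy processes \cite{FF,FL}. The empirical measure of the DBM obeys a large deviation principle with speed $N^2$ \cite{CDG,GZ}. Recent works treat the cubic lower tail of the Airy process below asymptotically parabolic barriers \cite{QR}, and hydrodynamic large deviations of the Airy lines \cite{Hydro}.

In this paper we ask whether another boundary can produce a stronger singularity than \eqref{glms}, and which orders are possible. A boundary may have structure on all scales, so that no single limit shape describes it near the transition. We therefore look for estimates that are uniform in the boundary. They are expressed through the functional
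\be\label{defC}
\mathcal C[\delta]=\int_{\mathbb R}\hat\delta(T)^{5/2}\,dT\;,\qquad
\hat\delta(T)=\sup_{T'\in E}\big(\delta(T')-(T-T')^2\big)_+\;.
\ee

\medskip\noindent{\bf Result 1.} {\it Let $\beta\ge1$ and $K\ge1$. There are $N_0=N_0(\beta)$ and $c,C>0$, depending only on $\beta$ and $K$, such that for all $N\ge N_0$, all bounded sets $E$ and all functions $\delta:E\to[0,K]$,}
\be\label{R1}
c\,N^2\,\mathcal C[\delta+N^{-2/3}]\ \le\ -\ln S\ \le\ C\,N^2\,\mathcal C[\delta+N^{-2/3}]\;.
\ee

Both $E$ and $\delta$ may depend on $N$. The estimate covers all depths from the Tracy--Widom scale $N^{-2/3}$ to the macroscopic scale, and the constants do not depend on the length of $E$.

\medskip\noindent{\bf Result 2.} {\it Fix a bounded set $E$ and a bounded function $\delta:E\to(-\infty,K]$. The limit $I[\delta]=\lim_{N\to\infty}(-\ln S)/(\beta N^2)$ exists, is the same for all $\beta\ge1$, and satisfies
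\be\label{R2}
c\,\mathcal C[\delta]\le I[\delta]\le C\,\mathcal C[\delta]\;,
\ee
with constants depending only on $K$. In particular, let $\delta=1-y-\varphi$, where $\varphi$ is bounded and $\inf_E\varphi=0$. Then $I=0$ for $y\ge1$, and
\be\label{range}
c\,(1-y)^3\le I\le C_E\,(1-y)^{5/2}\;,\qquad 0\le y<1\;.
\ee
If $\varphi=0$ and $E$ has box dimension $d$, then}
\be\label{order}
\lim_{y\uparrow1}\frac{\ln I}{\ln(1-y)}=3-\frac d2\;.
\ee

We call the limit in \eqref{order} the order of the transition. Thus the value $5/2$ of Ref.~\cite{GLMS} is the smallest possible one, the value $3$ is the largest, and every intermediate value occurs. The middle-third Cantor set gives $3-\ln2/(2\ln3)=2.6845\ldots$. The countable set $\{1,\frac12,\frac13,\dots\}$ gives $11/4$, so the relevant dimension is not the Hausdorff dimension. For boundaries that are periodic in $\ln t$ we obtain corresponding bounds on the survival exponent, see Eq.~\eqref{expo}.

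Finally we solve an example that interpolates between the two extreme orders. Let $\beta=2$ and let the boundary $W\sqrt t$ act only at the times $t=e^{j\tau}$, $j=0,1,2,\dots$. The survival probability up to time $t$ again decays with an exponent $\beta_c(N,W,\tau)$. We consider the critical regime
\be\label{crit}
W=2\sqrt N-sN^{-1/6}\;,\qquad \tau=2\ell N^{-1/3}\;,
\ee
and introduce the Fredholm determinant
\be\label{defD}
\mathcal D_\ell(s)=\det(1-\mathsf K_\ell)_{L^2(-s,\infty)}\;,\qquad
\mathsf K_\ell(x,x')=\int_{\mathbb R}\frac{{\rm Ai}(x+r)\,{\rm Ai}(x'+r)}{1+e^{-\ell r}}\,dr\;.
\ee
It is known that $\mathcal D_\ell(s)=\E\exp(-e^{h+\ell^3/12+\ell s})$, where $h$ is the height at the origin, at time $2\ell^3$, of the narrow wedge solution of the Kardar--Parisi--Zhang (KPZ) equation \cite{ACQ,CC}.

\medskip\noindent{\bf Result 3.} {\it Let $\beta=2$, and fix $\ell>0$ and $s\in\mathbb R$ in \eqref{crit}. The function $\ln\mathcal D_\ell$ continues analytically to the strip $|\im s|<\pi/\ell$, and
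\be\label{R3}
\lim_{N\to\infty}2N^{-1/3}\beta_c(N,W,\tau)=\kappa_\ell(s)\;,\qquad
\kappa_\ell(s)=-\frac1{2\pi}\int_{-\pi/\ell}^{\pi/\ell}\ln\mathcal D_\ell(s+iu)\,du\;.
\ee
For each $M>0$, as $s\to\infty$ and uniformly in $M^{-1}\le\ell\le M\sqrt s$,}
\be\label{R3b}
\kappa_\ell(s)=\ell^5\,\Phi(s/\ell^2)+O(s^{3/2}\ln s)\;,\qquad
\Phi(z)=\frac{4}{15\pi^6}\Big[(1+\pi^2z)^{5/2}-1\Big]-\frac{2z}{3\pi^4}-\frac{z^2}{2\pi^2}\;.
\ee

Here $\Phi$ is the lower tail rate function of the KPZ equation, found in \cite{SMP,CGKLT} and proved in \cite{Tsai,CC}. We take the asymptotics of $\mathcal D_\ell$ from Cafasso and Claeys \cite{CC}. The new statement is its relation \eqref{R3} to a survival exponent.

The picture behind \eqref{R1} is simple. A constraint at depth $\delta$ displaces about $k=N\delta^{3/2}$ particles, costs a probability $e^{-O(k^2)}$, and is forgotten after a logarithmic time $\sqrt\delta$. The main difficulty is the last point, since the gas as a whole relaxes only in a time of order one. We prove it by an operator norm bound, which follows from the loop equation. The opposite bound comes from an exact submartingale. Free fermions are used only for Result 3.

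The plan is the following. Section~\ref{sec:map} introduces the stationary gas and its loop equation. We prove Result 1 in Section~\ref{sec:surv}, Result 2 in Section~\ref{sec:largeN} and Result 3 in Section~\ref{sec:comb}, and we conclude in Section~\ref{sec:concl}. The appendices contain a correlation inequality, the existence of the large $N$ limit, and the edge limit of a fermionic kernel.

\section{Mapping to a stationary log-gas}\label{sec:map}

In Sections~\ref{sec:map} and \ref{sec:surv}, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\beta$, and also on $K$ where $K$ appears. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{Lamperti mapping}

For $\beta\ge1$, Eq.~\eqref{dbm} has a unique strong solution, and the particles do not collide at positive times \cite[Sec.~4.3]{AGZ}. As in \cite{GLMS} we set $T=\ln t$, and we put $Y_i(T)=x_i(t)/\sqrt{2\beta Nt}$. With new standard Brownian motions $B_i$,
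\be\label{OU}
dY_i=\Big(\frac1{4N}\sum_{j\ne i}\frac1{Y_i-Y_j}-\frac{Y_i}2\Big)dT+\frac{dB_i}{\sqrt{2\beta N}}\;.
\ee
This process is stationary and reversible, with density
\be
\mu(Y)\propto\prod_{i<j}(Y_j-Y_i)^\beta\,e^{-\beta N\sum_iY_i^2}\;,\qquad Y_1<\dots<Y_N\;.
\ee
Survival means that $Y_N(T)\le1-\delta(T)$ on $E$. We denote by $P_T$ the transition operator, and by $\|\cdot\|$ the norm of functions and operators in $L^2(\mu)$. The Dirichlet form is
\be
\mathcal E(u)=\int\Gamma(u)\,d\mu\;,\qquad\Gamma(u)=\frac{|\nabla u|^2}{4\beta N}\;.
\ee
Since there are no collisions, smooth functions with compact support in $\{Y_1<\dots<Y_N\}$ form a core for $\mathcal E$.

The process has positive correlations: for any survival events $A_1,\dots,A_n$,
\be\label{FKG}
{\rm Pr}[A_1\cap\dots\cap A_n]\ge\prod_j{\rm Pr}[A_j]\;.
\ee
The standard proof is given in Appendix~\ref{app:FKG}.

\subsection{The loop equation near the edge}

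For $z$ distinct from the $Y_i$, define
\be
V_i=\frac1{z-Y_i}\;,\qquad Q(z)=z-\frac1{2N}\sum_iV_i\;,\qquad|V|^2=\sum_i|V_i|^2\;.
\ee
For the semicircle law, $Q(z)$ would be $\sqrt{z^2-1}$. For every configuration,
\be\label{ward}
\im Q(z)=\Big(1+\frac{|V|^2}{2N}\Big)\im z\;.
\ee
The relations $V_i-V_j=(Y_i-Y_j)V_iV_j$ and $Y_iV_i=zV_i-1$ give the loop equation in pointwise form,
\be\label{loop0}
\mu^{-1}\,\nabla\cdot(\mu V)=2\beta N^2\big(Q^2-z^2+1\big)+\Big(1-\frac\beta2\Big)\sum_iV_i^2\;.
\ee

We now fix a number $\delta\in[N^{-2/3},1]$ and a complex $\zeta$ with $|\zeta|\le3$ and $\im\zeta\ge1/8$, and we set
\be
k=N\delta^{3/2}\ge1\;,\qquad z=1+\delta\zeta\;,\qquad q=\frac{Q(z)}{\sqrt\delta}\;,\qquad q_0^2=\frac{z^2-1}{\delta}=2\zeta+\delta\zeta^2\;.
\ee
From \eqref{ward} and $|V_i|\le8/\delta$ we get
\be\label{grad}
\im q>0\;,\qquad|V|^2\le16N\delta^{-1/2}|q|\;,\qquad|\partial_iq|\le4|V_i|/k\;.
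\ee
Following an idea of Bourgade, Mody and Pain \cite{BMP}, we multiply $V$ by a nonlinear function of $q$. If $\theta(q)$ is smooth in $(\re q,\im q)$, with derivative $D\theta$, then \eqref{loop0} and \eqref{grad} give
\be\label{loop}
\frac{\nabla\cdot\big(\mu\,\theta(q)V\big)}{2\beta N^2\delta\,\mu}=\theta(q)\,(q^2-q_0^2)+R\;,\qquad|R|\le\frac Ck\,|q|\,\big(|\theta|+|D\theta|\big)\;.
\ee

We use two choices of $\theta$. The first is $\theta=\bar q^{\,2}$. Integrating \eqref{loop} against $\mu$, which vanishes at collisions, we obtain $\int|q|^4d\mu\le C\int(|q|^2+|q|^3)d\mu$. Since $q$ is bounded for fixed $N$, H\"older's inequality yields
\be\label{mom}
\int|q|^4\,d\mu\le C\;.
\ee
The second choice is
\be\label{theta}
\theta=\frac{\overline{q^2-q_0^2}}{(1+|q|^2)^{3/2}}\;,\qquad U=\theta\,(q^2-q_0^2)=\frac{|q^2-q_0^2|^2}{(1+|q|^2)^{3/2}}\;.
\ee
Here $|\theta|+|D\theta|\le C/(1+|q|)$, and
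\be\label{thetab}
|R|\le C/k\;,\qquad|\theta|^2|V|^2\le CN\delta^{-1/2}U\;,\qquad|q|\le C(1+U)\;.
\ee

We will also need $Q$ at a real point $x$. Suppose that $x\ge Y_N+\delta$ and $|x-z|\le2\delta$. Then $|z-Y_i|\le3(x-Y_i)$, so that by \eqref{ward}
\be\label{real}
|Q(x)-Q(z)|=|x-z|\,\Big|1+\frac1{2N}\sum_i\frac{V_i}{x-Y_i}\Big|\le48\im Q(z)\;,\qquad\text{hence}\quad|Q(x)|\le49\sqrt\delta\,|q|\;.
\ee

\section{Survival probability under a general boundary}\label{sec:surv}

In this section we prove two local estimates and then combine them. Both hold for $N\ge N_0(\beta)$.

\subsection{The cost of a single constraint}

The first estimate is
\be\label{A}
\big\|\one_{\{Y_N\le1-\delta\}}\,P_r\big\|\le e^{-cN^2r^6}\;,\qquad r=\sqrt{\delta+N^{-2/3}}\;,\qquad0\le\delta\le K\;.
\ee
The left side decreases when the time or the depth is increased. It is therefore enough to treat $\delta\le1$.

\subsubsection{A Hardy inequality}

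Let $\delta\in[N^{-2/3},1]$. We use the two points $\zeta_1=-\frac12+\frac i2$ and $\zeta_2=-\frac12+\frac i8$, and take $q_0$ in the upper half-plane. At both points $\re q_0^2\le-49/64$, so $\im q_0\ge7/8$. Also $|q_0(\zeta_1)|\le2^{1/4}<1.2$. Define the bounded Lipschitz function
\be
\chi(Y)=\sum_{j=1,2}\min\big(|q(\zeta_j)-q_0(\zeta_j)|^2,\,1\big)\;.
\ee
It has three properties:
\begin{align}
&\chi\ge1/100\quad\text{if }Y_N\le1-\delta\;,\label{chi1}\\
&\Gamma(\chi)\le\frac{C\chi}{k^2\sqrt\delta}\;,\label{chi2}\\
&\int\chi u^2\,d\mu\le C_1\Big(\frac{\sqrt\delta}{k^2}\,\mathcal E(u)+\frac1k\|u\|^2\Big)\quad\text{for all real $u$ in the domain of $\mathcal E$}\;.\label{hardy}
\end{align}

To prove \eqref{chi1}, note that $Y_N\le1-\delta$ implies $|z_1-Y_i|^2\le2|z_2-Y_i|^2$ for every $i$, where $z_j=1+\delta\zeta_j$. By \eqref{ward}, $\im q(\zeta_2)\le\frac12\im q(\zeta_1)$. If $\chi<1/100$, the left side of this inequality exceeds $0.775$ and the right side is below $0.65$, which is impossible.

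For \eqref{chi2}, a term of $\chi$ has a nonzero gradient only where $|q-q_0|<1$. There, \eqref{grad} gives $|\nabla q|^2\le CN\delta^{-1/2}k^{-2}$.

For \eqref{hardy}, take $u$ in the core and $\theta$ as in \eqref{theta}. Multiply \eqref{loop} by $u^2\mu$ and integrate by parts. By \eqref{thetab} and the Cauchy--Schwarz inequality,
\be
\int Uu^2d\mu\le\frac{C}{N^2\delta}\int|u|\,|\theta|\,|V|\,|\nabla u|\,d\mu+\frac Ck\|u\|^2
\le C\Big(\int Uu^2d\mu\Big)^{1/2}\Big(\frac{\sqrt\delta}{k^2}\mathcal E(u)\Big)^{1/2}+\frac Ck\|u\|^2\;.
\ee
This gives \eqref{hardy} with $U$ in place of $\chi$. Since $\im q>0$ and $\im q_0\ge7/8$, we have $|q+q_0|\ge c(1+|q|)$, and so $U\ge c\min(|q-q_0|^2,1)$. Summing over the two points proves \eqref{hardy} on the core, and then by density.

\subsubsection{Depths beyond the Tracy--Widom scale}

We use an exponential weight, as in the method of Davies \cite{Davies}. For real $f\in L^2(\mu)$ and $0\le T\le\sqrt\delta$, put
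\be
u_T=e^{\rho_T}P_Tf\;,\qquad\rho_T=\varepsilon k^2\chi\,T/\sqrt\delta\;.
\ee
Using $\nabla(e^{\rho}u)\cdot\nabla(e^{-\rho}u)=|\nabla u|^2-u^2|\nabla\rho|^2$ and \eqref{chi2}, we find
\be
\frac12\frac{d}{dT}\|u_T\|^2=\int\big(\partial_T\rho_T+\Gamma(\rho_T)\big)u_T^2\,d\mu-\mathcal E(u_T)
\le(\varepsilon+C\varepsilon^2)\frac{k^2}{\sqrt\delta}\int\chi u_T^2\,d\mu-\mathcal E(u_T)\;.
\ee
Fix $\varepsilon\in(0,1)$ with $\varepsilon+C\varepsilon^2\le1/C_1$. By \eqref{hardy}, the right side is at most $k\delta^{-1/2}\|u_T\|^2$. Hence $\|u_{\sqrt\delta}\|\le e^k\|f\|$, and \eqref{chi1} gives
\be
\big\|\one_{\{Y_N\le1-\delta\}}P_{\sqrt\delta}\big\|\le e^{k-\varepsilon k^2/100}\;.
\ee
Let $k_0=200\max(C_1,1/\varepsilon)$, $N\ge k_0$ and $\delta_*=(k_0/N)^{2/3}$. For $\delta_*\le\delta\le1$ the exponent is at most $-\varepsilon k^2/200$, and $\delta\le r^2\le2\delta$. This proves \eqref{A} in that range.

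\subsubsection{Depths on the Tracy--Widom scale}

For $0\le\delta\le\delta_*$ the quantity $N^2r^6$ is bounded. It suffices to show that $\|\one_{\{Y_N\le1\}}P_{N^{-1/3}}\|\le1-c$.

Take the function $\chi$ at depth $\delta_*$, and let $\mathcal G=\{\chi<1/100,\ Y_N\le1\}$. We have $1\le100\chi+\one_{\mathcal G}+\one_{\{Y_N>1\}}$. By \eqref{hardy} and the choice of $k_0$,
\be\label{win1}
\frac12\|u\|^2\le CN^{-1/3}\mathcal E(u)+\int_{\mathcal G}u^2d\mu+\int_{Y_N>1}u^2d\mu\;.
\ee
We bound the integral over $\mathcal G$ by moving the top particle. Let $Y\in\mathcal G$, $0\le h\le\delta_*$ and $x=1+\delta_*$, and let $e_N$ be the last unit vector. By \eqref{real} at $\zeta_1$,
\be
\partial_N\ln\mu(Y+he_N)\ge\beta\sum_{j<N}\frac1{x-Y_j}-2\beta Nx\ge-2\beta NQ(x)-\frac\beta{\delta_*}\ge-\frac C{\delta_*}\;.
\ee
Thus $\mu(Y)\le C\mu(Y+he_N)$. Moreover $Y_N+\delta_*>1$ by \eqref{chi1}. For $u$ in the core, we integrate over $\mathcal G$ the inequality
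\[
u(Y)^2\le2u(Y+\delta_*e_N)^2+2\delta_*\int_0^{\delta_*}\big|\partial_Nu(Y+he_N)\big|^2dh\;.
\]
This gives $\int_{\mathcal G}u^2d\mu\le C\int_{Y_N>1}u^2d\mu+CN\delta_*^2\,\mathcal E(u)$. Since $N\delta_*^2\le CN^{-1/3}$, Eq.~\eqref{win1} becomes
\be\label{win2}
\|u\|^2\le C_2\Big(N^{-1/3}\mathcal E(u)+\int_{Y_N>1}u^2d\mu\Big)\;,
\ee
and this extends to the domain of $\mathcal E$. Now take $u=P_{N^{-1/3}}f$. The spectral theorem gives $\|f\|^2-\|u\|^2\ge N^{-1/3}\mathcal E(u)$. Therefore $\|f\|^2-\|\one_{\{Y_N\le1\}}u\|^2\ge\|u\|^2/C_2$, and the norm in question is at most $(1+1/C_2)^{-1/2}$. This completes the proof of \eqref{A}.

\subsection{Survival during one relaxation time}

The second estimate is
\be\label{B}
{\rm Pr}\big[Y_N(T)\le1-\delta\ \text{ for }0\le T\le\sqrt\delta\,\big]\ge e^{-CN^2\delta^3}\;,\qquad N^{-2/3}\le\delta\le4(K+1)\;.
\ee
Let $F(w)=\mu(Y_N\le w)$. We use one published input \cite[Theorem 4]{LR}: there is a numerical constant $C_0$ such that
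\be\label{LR}
F(1-\delta)\ge C_0^{-\beta}e^{-C_0\beta N^2\delta^3}\qquad\text{for }\beta\ge1\;,\ N\ge1\;,\ 0<\delta\le1/C_0\;.
\ee
Put $\delta_0=\min(1/8,1/(4C_0))$ and assume $N\ge\delta_0^{-3/2}$. We first treat $\delta\le\delta_0$.

\medskip{\it A compressed initial state.} By \eqref{LR} and the mean value theorem, there is $w\in(1-4\delta,1-3\delta)$ with
\be
F(w)\ge e^{-Ck^2}\;,\qquad F'(w)/F(w)\le Ck^2/\delta=CN^2\delta^2\;.
\ee
Take $\zeta=-2+i$ and $\theta$ as in \eqref{theta}, and integrate \eqref{loop} against $\mu$ over $\{Y_N<w\}$. The flux of $\mu\theta V$ through $\{Y_N=w\}$ has modulus at most $CF'(w)/\delta$. Hence $\E[U\,|\,Y_N<w]\le C$, and by \eqref{thetab} also $\E[|q|\,|\,Y_N<w]\le C$. Let $z_0=1-2\delta$. By \eqref{real} and Markov's inequality, there is a constant $C_3$ such that
\be\label{init}
\mu\big(Y_N<z_0\,,\ Q(z_0)\ge-C_3\sqrt\delta\,\big)\ge F(w)/2\;.
\ee

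\medskip{\it A submartingale.} We keep the particles away from a moving real point by controlling $Q$ there. This is in the spirit of the barrier method of \cite{BSS}. Let
\be
z(T)=z_0\cosh\frac T2+(C_3+1)\sqrt\delta\,\sinh\frac T2\;,\qquad J(T)=2\dot z(T)+Q(z(T))\;.
\ee
In the variables $(t,x)$ this point moves along a straight line. Choose $T_*=c\sqrt\delta$ so that $z\le1-\delta$ and $0\le\dot z\le C\sqrt\delta$ on $[0,T_*]$.

As long as $Y_N<z$, all the $V_i=1/(z-Y_i)$ are positive. With $G_p=\sum_iV_i^p$ one has $\sum_{i\ne j}V_i^2/(Y_i-Y_j)=G_1G_2-G_3$. Using this identity and $\ddot z=z/4$, It\^o's formula gives
\be
dJ=\Big[\frac J2+\frac{JG_2}{4N}-\frac{2-\beta}{8\beta N^2}G_3\Big]dT-\frac{\sum_iV_i^2\,dB_i}{\sqrt{8\beta N^3}}\;.
\ee
The drift of $J^2$ is therefore
\be
J^2+\sum_i\frac{V_i^2}{2N}\Big[J^2-\frac{2-\beta}{2\beta}\,J\,\frac{V_i}N+\frac1{4\beta}\frac{V_i^2}{N^2}\Big]\;.
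\ee
It is nonnegative when $J\ge0$. This is clear for $\beta\ge2$. For $1\le\beta\le2$ it holds because $(2-\beta)^2\le4\beta$.

Let $\sigma$ be the first time at which $J\le0$, with $\sigma=0$ if $Y_N(0)\ge z_0$. Since $J\to-\infty$ as $Y_N\uparrow z$, we have $Y_N<z$ before $\sigma$. On $\{\sigma>0\}$ the process $J(T\wedge\sigma)^2$ is a bounded submartingale on $[0,T_*]$, because $0\le J\le z+2\dot z$. On the event in \eqref{init} we have $J(0)\ge\sqrt\delta$. Consequently
\be\label{sub}
\delta F(w)/2\le\E\big[J(T_*)^2\,;\,\sigma>T_*\big]\;.
\ee
On $\{\sigma>T_*\}$ we have $V_i\ge1/(1-Y_i)\ge\re\,(1+i\delta-Y_i)^{-1}$ at time $T_*$, so
\[
0<J(T_*)\le C\sqrt\delta+\re Q(1+i\delta)\;.
\]
By stationarity and \eqref{mom} with $\zeta=i$, we get $\E[J(T_*)^4;\sigma>T_*]\le C\delta^2$. The Cauchy--Schwarz inequality in \eqref{sub} gives ${\rm Pr}[\sigma>T_*]\ge cF(w)^2\ge e^{-Ck^2}$. A bounded number of intervals of length $T_*$ cover $[0,\sqrt\delta]$, so \eqref{FKG} proves \eqref{B} for $\delta\le\delta_0$.

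\medskip{\it Larger depths.} Let $\delta_0<\delta\le4(K+1)$ and $a=\delta-\delta_0$. The centre of mass in \eqref{OU} is an Ornstein--Uhlenbeck process of variance $1/(2\beta N^2)$, independent of the relative positions. By the Cameron--Martin formula, the law of $(Y_i-a)_{i\le N}$ on $[0,\sqrt\delta]$ has a density with respect to that of $Y$, with second moment $\exp[2\beta N^2a^2(1+\sqrt\delta/4)]$. The Cauchy--Schwarz inequality gives
\be
{\rm Pr}\big[Y_N\le1-\delta\text{ on }[0,\sqrt\delta]\big]\ge e^{-CN^2}\,{\rm Pr}\big[Y_N\le1-\delta_0\text{ on }[0,\sqrt\delta]\big]^2\;.
\ee
The last probability is at least $e^{-CN^2}$, by the case $\delta_0$ and \eqref{FKG}. This completes the proof of \eqref{B}.

\subsection{A general formula for the order of magnitude of $\ln S$}

Let now $\delta:E\to[0,K]$ be a function, and put $\Delta=\delta+N^{-2/3}$. To each $T\in E$ attach the closed interval with centre $T$ and radius $\sqrt{\Delta(T)}$. The Vitali covering lemma selects disjoint intervals such that every interval of the family meets a selected one of at least half its radius. There are finitely many of them, since $E$ is bounded and the radii are at least $N^{-1/3}$. Call their centres $T_1<\dots<T_n$ and their radii $r_1,\dots,r_n$. For every $T\in E$ there is then a $j$ with
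\be\label{vit}
\Delta(T)\le4r_j^2\;,\qquad|T-T_j|\le3r_j\;.
\ee
On the disjoint intervals $|T-T_j|\le r_j/2$ we have $\hat\Delta\ge\frac34r_j^2$. By \eqref{vit}, $\hat\Delta(T)\le\max_j4r_j^2\,\one_{\{|T-T_j|\le5r_j\}}$ everywhere. Hence
\be\label{pack}
\mathcal C[\Delta]\asymp\sum_jr_j^6\;.
\ee

For an upper bound on $S$ we keep only the constraints at the times $T_j$. Let $\one_j$ be the indicator of $Y_N\le1-\delta(T_j)$. Since $T_j-T_{j-1}\ge r_j$, reversibility and \eqref{A} give
\be
S\le\big\langle1,\ \one_nP_{T_n-T_{n-1}}\cdots\one_2P_{T_2-T_1}\one_1P_{r_1}1\big\rangle\le\prod_j\|\one_jP_{r_j}\|\le e^{-cN^2\sum_jr_j^6}\;.
\ee

For a lower bound, \eqref{vit} shows that the gas survives if $Y_N\le1-4r_j^2$ on $[T_j-3r_j,T_j+3r_j]$ for every $j$. We cut each of these intervals into three parts of length $2r_j$. Then \eqref{B} and \eqref{FKG} give $S\ge e^{-CN^2\sum_jr_j^6}$. Together with \eqref{pack}, this proves Result 1.

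\section{The limit of large $N$ and the order of the transition}\label{sec:largeN}

\subsection{The rate function}

Let $E$ and $\delta$ be as in Result 2. In Appendix~\ref{app:lim} we show that $I[\delta]$ exists and does not depend on $\beta$.

Removing the times where $\delta<0$ increases $S$ and leaves $\mathcal C[\delta]$ unchanged, so Result 1 gives $I\ge c\,\mathcal C[\delta]$. Replacing $\delta$ by $\delta_+$ decreases $S$. Adding $N^{-2/3}$ to $\delta_+$ changes the function $\hat\delta$ by at most $N^{-2/3}$, on a bounded set. Thus $\mathcal C[\delta_++N^{-2/3}]\to\mathcal C[\delta]$, and Result 1 gives $I\le C\,\mathcal C[\delta]$. This proves \eqref{R2}. By taking $\beta=2$ we see that the constants depend only on $K$.

Now let $\delta=\eta-\varphi$ with $\eta=1-y$. If $\eta\le0$, then $\hat\delta=0$ and $I=0$. If $0<\eta\le1$, then $\hat\delta\le\eta$, and $\hat\delta$ vanishes at distance more than $\sqrt\eta$ from $\{\varphi<\eta\}$. Also $\hat\delta\ge\eta/4$ within distance $\sqrt\eta/2$ of $\{\varphi<\eta/2\}$. Let $\mathcal N(A,r)$ be the least number of intervals of length $r$ that cover a set $A$. The $r$-neighbourhood of $A$ has length $\asymp r\mathcal N(A,r)$. Therefore
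\be\label{cover}
c\,\eta^3\,\mathcal N\big(\{\varphi<\eta/2\},\sqrt\eta\big)\le I\le C\,\eta^3\,\mathcal N\big(\{\varphi<\eta\},\sqrt\eta\big)\;.
\ee
Both covering numbers lie between $1$ and $C_E\,\eta^{-1/2}$, which proves \eqref{range}.

\subsection{Examples}

\begin{itemize}
\item {\it Square-root boundary on a fractal set.} For $\varphi=0$, Eq.~\eqref{cover} reads
\be\label{frac}
I\asymp(1-y)^3\,\mathcal N\big(E,\sqrt{1-y}\big)\;.
\ee
The box dimension is $d=\lim_{r\to0}\ln\mathcal N(E,r)/\ln(1/r)$. This proves \eqref{order} and completes Result 2. For $0<d<1$, the Cantor set made of two copies of itself scaled by $2^{-1/d}$ has $\mathcal N(E,r)\asymp r^{-d}$ for $r\le1$. It gives $I\asymp(1-y)^{3-d/2}$, with constants depending on the set.

\item {\it A transition without an order.} If the upper and lower box dimensions of $E$ differ, \eqref{frac} shows that the limit in \eqref{order} does not exist.

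\item {\it Contact at one point.} Let $E=[-1,1]$ and $\varphi(T)=|T|^a$ with $a>0$. By \eqref{cover}, the order is $3$ for $a\le2$ and $\frac52+\frac1a$ for $a\ge2$. An ordinary tangency thus gives a third order transition, in line with case (ii) of the Introduction. A quartic tangency gives $11/4$.
\end{itemize}

\subsection{Survival exponents}

Take $E\subset[0,\tau)$ and $\delta:E\to[0,K]$, and repeat them with period $\tau$. Let $S_n$ be the survival probability over $n$ periods, that is, up to the time $t=e^{n\tau}$. By \eqref{FKG} and stationarity, $S_{n+m}\ge S_nS_m$. The exponent $\beta_c=-\lim_n\ln S_n/(n\tau)$ therefore exists.

The constants in Result 1 do not depend on $n$, and the two ends contribute a bounded amount to $\mathcal C$. Hence for $N\ge N_0$,
\be\label{expo}
\beta_c\asymp\frac{N^2}\tau\int_0^\tau\hat\Delta(T)^{5/2}\,dT\;,
\ee
where $\hat\Delta$ is computed from the periodic extension of $\delta+N^{-2/3}$. For a square-root boundary acting on a periodically repeated Cantor set as above, this gives
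\be
\beta_c\asymp N^2\big(1-y+N^{-2/3}\big)^{3-d/2}\;,\qquad0\le y\le1\;,
\ee
with constants depending on $\beta$ and on the periodic set. At the critical point $y=1$ the exponent is of order $N^{d/3}$.

\section{Square-root boundary at geometrically spaced times}\label{sec:comb}

In this section $\beta=2$, and the constraint $x_N(t)\le W\sqrt t$ is imposed at the times $t=e^{j\tau}$.

\subsection{A formula for the survival exponent}

We use the fermion mapping of \cite{GLMS}. In the variable $X=x/\sqrt t$, let $\hat H=-\frac12\partial_X^2+\frac18X^2-\frac14$, with normalized eigenfunctions $\phi_n$ and eigenvalues $n/2$. Multiplication by the $N$-fermion ground state turns $P_\tau$ into $e^{\tau N(N-1)/4}$ times the $N$-th antisymmetric power of $e^{-\tau\hat H}$.

Let $\Pi$ be the projection on $X\le W$. Write the eigenvalues of $\Pi e^{-\tau\hat H}\Pi$ on $L^2(-\infty,W)$ as $e^{-\tau\epsilon_n}$, with $\epsilon_0\le\epsilon_1\le\cdots$. By the min-max principle, $\epsilon_n\ge n/2$.

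The survival probability over $m$ periods is $\langle1,\mathsf M^m1\rangle$, where $\mathsf M=\one_{\{X_N\le W\}}P_\tau\one_{\{X_N\le W\}}$. This operator is compact and positive semidefinite, and it has a nonnegative kernel. It therefore has a nonnegative top eigenfunction, which is not orthogonal to $1$. Thus $e^{-\tau\beta_c}=\|\mathsf M\|$, that is,
\be\label{sum}
\beta_c(N,W,\tau)=\sum_{n=0}^{N-1}\Big(\epsilon_n-\frac n2\Big)\;.
\ee

\subsection{The critical regime}

We take $W$ and $\tau$ as in \eqref{crit}, and measure energies from the Fermi level by $\mathsf e(\lambda)=\frac12(N+N^{1/3}\lambda)$. The displacement of the levels is described by the spectral shift function
\be
\xi_N(\lambda)=\#\{n\ge0:\ n/2\le\mathsf e(\lambda)<\epsilon_n\}\;.
\ee

\medskip{\it The levels move by a bounded amount.} Fix $L\ge1$. The function $\phi_m$ solves $\phi_m''+(m+\frac12-\frac14X^2)\phi_m=0$, and its $m$ zeros lie below $2\sqrt{m+1/2}$. Let $m\le N+2LN^{1/3}$. The interval $[W,2\sqrt{m+1/2}]$, if not empty, has length $O(N^{-1/6})$, and the coefficient of $\phi_m$ is $O(N^{1/3})$ on it. By Sturm's comparison theorem, $\phi_m$ has fewer than $p$ zeros above $W$, for an integer $p=p(s,L)$.

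Take $n\le N+LN^{1/3}$ and $m=n+p$, with $N$ large. Then $\phi_m$ has $n+1$ nodal intervals inside $(-\infty,W]$. Its restrictions to these intervals span a space of dimension $n+1$, on which the quadratic form of $\hat H$ is $\frac m2\langle f,f\rangle$. By Jensen's inequality, $\langle f,e^{-\tau\hat H}f\rangle\ge e^{-\tau m/2}\langle f,f\rangle$ on that space. The min-max principle gives $\epsilon_n\le(n+p)/2$.

It follows that $0\le\xi_N\le p$ on $(-\infty,L]$. It also follows from \eqref{sum} that
\be\label{sum2}
\beta_c=\frac{N^{1/3}}2\int_{-\infty}^0\xi_N\,d\lambda+\sum_{n<N}\Big(\epsilon_n-\frac N2\Big)_+=\frac{N^{1/3}}2\int_{-\infty}^0\xi_N\,d\lambda+O(1)\;.
\ee

\medskip{\it Fermions at temperature $1/\tau$.} For real $v$, let $\mathsf B=e^{\tau(\mathsf e(v)-\hat H)}$ and $\mathsf K^{(N)}=\mathsf B(1+\mathsf B)^{-1}$. We have $1+\mathsf B\Pi=(1+\mathsf B)\big(1-\mathsf K^{(N)}(1-\Pi)\big)$. Taking determinants,
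\be\label{gc}
-\ln\det(1-\mathsf K^{(N)})_{L^2(W,\infty)}=\sum_{n\ge0}\ln\frac{1+e^{\tau(\mathsf e(v)-n/2)}}{1+e^{\tau(\mathsf e(v)-\epsilon_n)}}=\ell\int_{\mathbb R}\frac{\xi_N(\lambda)\,d\lambda}{1+e^{\ell(\lambda-v)}}\;.
\ee
The determinant on the left is the distribution function of the rightmost trapped fermion in the grand canonical ensemble. It converges to $\mathcal D_\ell(s+v)$ \cite{Johansson,DLMS,LW}, as we recall in Appendix~\ref{app:edge}.

\medskip{\it Passage to the limit.} Along a subsequence, $\xi_N$ converges weakly on bounded intervals to a locally bounded function $\xi\ge0$. The tails of the integral in \eqref{gc} are controlled by \eqref{gc} itself, taken at $v=\pm L$. In the limit superior as $N\to\infty$, the regions $\lambda<-L$ and $\lambda>L$ contribute at most
\[
-2\ln\mathcal D_\ell(s-L)\qquad\text{and}\qquad-2e^{-\ell(L-v)}\ln\mathcal D_\ell(s+L)\;.
\]
Both tend to zero as $L\to\infty$, because $\mathcal D_\ell(-\infty)=1$ and because $-\ln\mathcal D_\ell$ grows polynomially, see \eqref{CC} below. Hence
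\be\label{stielt}
-\ln\mathcal D_\ell(s+v)=\ell\int_{\mathbb R}\frac{\xi(\lambda)\,d\lambda}{1+e^{\ell(\lambda-v)}}\;,\qquad v\in\mathbb R\;.
\ee
The right side is analytic for $|\im v|<\pi/\ell$, which gives the continuation of $\ln\mathcal D_\ell$. For real $v\ne\lambda$, a geometric series gives
\be
\frac\ell{2\pi}\int_{-\pi/\ell}^{\pi/\ell}\frac{du}{1+e^{\ell(\lambda-v-iu)}}=\one_{\{\lambda<v\}}\;.
\ee
The integral of the modulus has only a logarithmic singularity at $\lambda=v$, and $\xi$ is locally bounded. Fubini's theorem thus applies to \eqref{stielt}, and yields
\be\label{kap}
\int_{-\infty}^v\xi(\lambda)\,d\lambda=\kappa_\ell(s+v)\;,
\ee
with $\kappa_\ell$ as in \eqref{R3}. This does not depend on the subsequence. Together with \eqref{sum2} and the bound on the lower tail, it proves \eqref{R3}.

\subsection{Large $s$: crossover between the powers $3$ and $5/2$}

Cafasso and Claeys \cite[Theorem 1.1]{CC} proved that for each $M>0$, as $s\to\infty$ and uniformly in $M^{-1}\le\ell\le M\sqrt s$,
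\be\label{CC}
\ln\mathcal D_\ell(s)=-\ell^6\Phi(s/\ell^2)-\frac16\sqrt{1+\pi^2s/\ell^2}+O(\ln^2s)+O(\ell)\;.
\ee
Put $f(s)=-\ell^{-1}\ln\mathcal D_\ell(s)$. In this range $f(s)=\ell^5\Phi(s/\ell^2)+O(\sqrt s)$. The main term is $O(s^{5/2})$, and its derivative in $s$ is $O(s^{3/2})$.

By \eqref{kap}, $\kappa_\ell$ is nonnegative and nondecreasing. By \eqref{stielt}, $f(s)=\E\,\kappa_\ell(s+Z/\ell)$, where $Z$ has the logistic law ${\rm Pr}[Z>x]=1/(1+e^x)$. For $h\ge0$ it follows that
\be
\kappa_\ell(s)\le(1+e^{-\ell h})\,f(s+h)\;.
\ee
In particular $\kappa_\ell(s')\le Cs'^{\,5/2}$ for all $s'\ge s$, where $C$ now depends on $M$. Therefore
\be
f(s-h)\le\kappa_\ell(s)+\E\big[\kappa_\ell(s-h+Z/\ell)\,;\,Z>\ell h\big]\le\kappa_\ell(s)+Cs^{5/2}e^{-\ell h}\;.
\ee
The choice $h=3M\ln s$ in these two inequalities proves \eqref{R3b}.

We can compare the main term with the known cases. With $s=2N^{2/3}(1-y)$,
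\be
\frac{N^{1/3}}2\,\ell^5\,\Phi(s/\ell^2)=\frac{N^2\tau^5}{64}\,\Phi\Big(\frac{8(1-y)}{\tau^2}\Big)\;.
\ee
\begin{itemize}
\item For $z\to0$ one has $\Phi(z)\simeq z^3/12$, and this expression becomes $\frac2{3\tau}N^2(1-y)^3$. This is the cost of Ref.~\cite{DM}, paid once per period.
\item For $z\to\infty$ one has $\Phi(z)\simeq\frac4{15\pi}z^{5/2}$, and it becomes $\frac{8\sqrt2}{15\pi}N^2(1-y)^{5/2}$. This is \eqref{glms}. The amplitude found in \cite{GLMS} is thus, up to a change of units, that of the far lower tail of the KPZ equation.
\end{itemize}

\section{Conclusion}\label{sec:concl}

We have shown that, for $\beta\ge1$ and boundaries at a bounded relative depth below the edge, the single functional \eqref{defC} gives the logarithm of the survival probability of the DBM up to constant factors. As a consequence, on a bounded window, no boundary of the form considered in Result 2 has a transition of order less than the value $5/2$ of Ref.~\cite{GLMS}. Sets of times of box dimension $d$ realize the orders $3-d/2$, and these fill the whole allowed range. For $\beta=2$ and geometrically spaced times, we expressed the critical survival exponent through the generating function of the KPZ equation.

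Some questions remain open. Our constants are not sharp, and we do not know the amplitude in \eqref{frac} for a Cantor set, which may oscillate with $\ln(1-y)$. At finite $N$ we have no matching bounds for boundaries far above the edge. Result 3 takes the long time limit first and is restricted to $\beta=2$ and to the critical regime. It would be interesting to find the corresponding scaling function at fixed $y$ and $\tau$.

\appendix

\section{Positive correlations}\label{app:FKG}

A random vector is called associated if any two bounded increasing functions of it have nonnegative covariance. Independent variables are associated. Association is preserved by joining independent associated vectors, by increasing maps, and by limits in distribution \cite{EPW}. A density with $\mu(Y\vee Y')\mu(Y\wedge Y')\ge\mu(Y)\mu(Y')$ is associated \cite{KR}. Our $\mu$ satisfies this condition, because each factor $(Y_j-Y_i)_+^\beta$ is a log-concave function of a difference.

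For the dynamics we discretize, as in \cite{Barbato}. In \eqref{OU}, replace $1/(Y_j-Y_i)$ for $j>i$ by $1/\max(Y_j-Y_i,\varepsilon)$. The drift is then globally Lipschitz, and its $i$-th component increases with $Y_j$ for each $j\ne i$. For a small time step, the Euler scheme is thus an increasing function of the initial position and of the Brownian increments. Its values are therefore associated.

Let the step tend to zero, and then $\varepsilon\to0$. The modified process equals $Y$ until a gap reaches $\varepsilon$, and there are no collisions. Hence the values of $Y$ at finitely many times are associated. By continuity of the paths, a survival event is a decreasing limit of decreasing events that involve finitely many times. This proves \eqref{FKG}.

\section{Existence of the large $N$ limit}\label{app:lim}

The large deviation principle of \cite{CDG,GZ} concerns the empirical measure, whereas survival constrains the top particle. We give a direct argument, valid for every $\beta\ge1$.

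\subsection{Reduction to a deterministic problem}

Put $\tilde x=x/\sqrt{2\beta N}$, so that $d\tilde x_i=f_i(\tilde x)dt+dB_i/\sqrt{2\beta N}$, where $f_i(v)=\frac1{4N}\sum_{j\ne i}(v_i-v_j)^{-1}$. The survival event $A$ is $\tilde x_N\le\gamma$ on $e^E\subset[t_0,t_1]$. Here $t_0>0$, and $\gamma(t)=(1-\delta(\ln t))\sqrt t$ is bounded.

For $u\in L^2([0,t_1];\mathbb R^N)$, consider
\be\label{ode}
\dot v=f(v)+u\;,\qquad v(0)=0\;,\qquad\mathcal A(u)=\frac1N\int_0^{t_1}|u|^2dt\;.
\ee
This is a forced gradient flow of the convex function $-\frac1{4N}\sum_{i<j}\ln(v_j-v_i)$. By \cite[Chap.~III]{Brezis} it has a unique continuous solution, which is locally absolutely continuous and strictly ordered for $t>0$, and which depends continuously and causally on $u$. Define
\be
I_N(\gamma)=\inf\{\mathcal A(u):\ v_N\le\gamma\text{ on }e^E\}\;.
\ee
This number does not involve $\beta$. Adding a constant drift to all particles on $[0,t_0]$ shows that it is finite, and that
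\be\label{cont}
\big|I_N(\gamma\pm\varepsilon)^{1/2}-I_N(\gamma)^{1/2}\big|\le\varepsilon/\sqrt{t_0}\;.
\ee

We use F\"ollmer's representation \cite{Follmer,Lehec}. If a law $\mathbb Q$ has finite entropy relative to the law of $B$ on $[0,t_1]$, there is an adapted $u$ such that $\tilde B=B-\sqrt{2\beta N}\int_0^\cdot u\,dt$ is a Brownian motion under $\mathbb Q$, and the entropy equals $\beta N^2\,\E_{\mathbb Q}\mathcal A(u)$. Let $v$ solve \eqref{ode} with this $u$, and put $D=\tilde x-v$. As in the coupling method of \cite{BEYY},
\be
dD_i=-\frac1{4N}\sum_{j\ne i}\frac{D_i-D_j}{(\tilde x_i-\tilde x_j)(v_i-v_j)}\,dt+\frac{d\tilde B_i}{\sqrt{2\beta N}}\;.
\ee
The denominators are positive and symmetric, so the drift cannot increase $\sum_i\psi(D_i)$ for convex $\psi$. Thus $e^{-t/(4\beta)}\sum_i\cosh(\sqrt ND_i)$ is a nonnegative continuous local supermartingale, started from $N$. Hence
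\be
\mathbb Q\Big[\max_{i,\,t\le t_1}|D_i(t)|\ge\varepsilon\Big]\le p_N:=2Ne^{t_1/(4\beta)-\varepsilon\sqrt N}\;.
\ee

Write $a_N=-\ln S/(\beta N^2)$. First take $\mathbb Q={\rm Pr}[\,\cdot\,|A]$, whose entropy is $-\ln S$. This gives
\[
a_N\ge(1-p_N)\,I_N(\gamma+\varepsilon)\;.
\]
Next take the Cameron--Martin shift by a deterministic $u$ that is admissible for $\gamma-\varepsilon$. Then $\mathbb Q[A]\ge1-p_N$. Since $-\mathbb Q[A]\ln S$ is at most the entropy plus $\ln2$,
\[
(1-p_N)\,a_N\le I_N(\gamma-\varepsilon)+\ln2/(\beta N^2)\;.
\]
The sequence $a_N$ is bounded, by Result 1 applied to $\delta_+$. With \eqref{cont}, letting $N\to\infty$ and then $\varepsilon\to0$ gives $a_N-I_N(\gamma)\to0$.

\subsection{Convergence of the deterministic problem}

Fix $n$. For $N\ge n$ put $m=\lfloor N/n\rfloor$ and $\alpha=\sqrt{N/(mn)}$. Let $(u,v)$ be admissible for $I_N(\gamma)$. Split the top $mn$ particles into $n$ consecutive blocks of size $m$. Let $\bar v_a$ and $\bar u_a$ be $\alpha$ times the averages of $v$ and $u$ over block $a$. The $n$-particle cost of $\bar u$ is at most $\alpha^4\mathcal A(u)$.

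The particles below the blocks push upwards. Applying Jensen's inequality to each pair of blocks, we get for $1\le j\le n$
\be
\frac d{dt}\sum_{a\ge j}\bar v_a\ge\Psi_j(\bar v)+\sum_{a\ge j}\bar u_a\;,\qquad\Psi_j(w)=\frac1{4n}\sum_{b<j\le a}\frac1{w_a-w_b}\;.
\ee
Let $w$ solve the $n$-particle equation \eqref{ode} with control $\bar u$. It satisfies the same relations with equality. Put $\Sigma_j=\sum_{a\ge j}(\bar v_a-w_a)$ and $\Sigma_{n+1}=0$. For fixed $j\le n$, put $c_a=\partial_a\Psi_j(w)$ and $c_0=c_{n+1}=0$. By convexity of $\Psi_j$,
\be
\dot\Sigma_j\ge\sum_{a=1}^nc_a(\Sigma_a-\Sigma_{a+1})=\sum_{\substack{1\le a\le n+1\\a\ne j}}(c_a-c_{a-1})(\Sigma_a-\Sigma_j)\;.
\ee
The explicit derivatives show that $0=c_0\le\dots\le c_{j-1}$ and $c_j\le\dots\le c_{n+1}=0$. All coefficients in the last sum are therefore nonnegative. It follows that $\min_{j\le n+1}\Sigma_j$ is nondecreasing in time, and it starts at zero.

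In particular $w_n\le\bar v_n\le\alpha v_N$, so $I_n(\alpha\gamma)\le\alpha^4I_N(\gamma)$. As $N\to\infty$ we have $\alpha\gamma\to\gamma$ uniformly, and \eqref{cont} gives $I_n(\gamma)\le\liminf_NI_N(\gamma)$. This holds for every $n$. Hence $I_N(\gamma)$ converges to $\sup_nI_n(\gamma)$, and so does $a_N$, for every $\beta\ge1$.

\section{Edge limit of the finite temperature kernel}\label{app:edge}

We recall why the determinant in \eqref{gc} converges. The Plancherel--Rotach asymptotics \cite{Olver} state that $n^{1/12}\phi_n(2\sqrt n+xn^{-1/6})\to{\rm Ai}(x)$ locally uniformly. The modulus of the left side is at most $C\min(1,e^{-x})$ for all real $x$ and $n\ge1$.

Put $X=2\sqrt N+xN^{-1/6}$. On $L^2(W,\infty)$, the operator $\mathsf K^{(N)}$ is unitarily equivalent to $\mathsf A_N\mathsf A_N^*$ on $L^2(-s,\infty)$, where
\be
\mathsf A_N(x,\lambda)=\frac{N^{1/12}\phi_n(X)}{\big(1+e^{\ell(N^{-1/3}(n-N)-v)}\big)^{1/2}}\;,\qquad n=\lfloor N+N^{1/3}\lambda\rfloor\;,
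\ee
and $\mathsf A_N=0$ if $n<0$. This kernel converges pointwise to ${\rm Ai}(x-\lambda)(1+e^{\ell(\lambda-v)})^{-1/2}$. For $N/2\le n\le2N$ it is bounded by $Ce^{-c(x+|\lambda|)}$ on $x>-s$, with constants depending on $s$, $v$ and $\ell$. The indices $n<N/2$ contribute a vanishing amount to its $L^2$ norm, by the exponential bound on $\phi_n$. So do the indices $n>2N$, because of the Fermi factor.

Thus $\mathsf A_N$ converges in Hilbert--Schmidt norm, and $\mathsf A_N\mathsf A_N^*$ converges in trace norm to $\mathsf K_\ell(x-v,x'-v)$. The determinant tends to $\mathcal D_\ell(s+v)$.

\end{document}
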